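# A Šidák Bound for the P-Value Occupation Time under Arbitrary Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-value occupation time [PVOT] is the measure of the set of nuisance parameter values at which a level $\alpha$ test rejects. We ask how often it can reach a critical value $c$ under the null, when the limit process is Gaussian and nothing is known about its covariance kernel. Let $\alpha\to0$ and $\alpha/c\to r$. The findings are: (*i*) For $r\le0.15$ the worst-case size converges to $1-e^{-r}$. This identifies the smallest kernel-free critical value at every conventional size, and extends Šidák's inequality, asymptotically, from maxima to occupation times and order statistics. (*ii*) For every $0<r<1$ the limiting worst-case size is strictly below Rüger's bound $r$, and it stays bounded away from one as $r\uparrow1$. (*iii*) The critical value $c=\alpha$ proposed by Hill (2015) does not control size: a nominal 5% test can reject a true null with probability $0.62$.

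## 1 Introduction

This paper studies the null behavior of a test designed for a nuisance parameter $\lambda$ that is present under the alternative. Let $\Lambda$ have unit Lebesgue measure, and let $p_n(\lambda)$ be a p-value for $H_0$ at each $\lambda\in\Lambda$. Hill (2015) works with

$$\textbf{PVOT:}\qquad \mathcal P_n^*(\alpha)\equiv\int_\Lambda I(p_n(\lambda)<\alpha)\,d\lambda$$

and rejects when $\mathcal P_n^*(\alpha)>\alpha$. The rule has two attractions. It needs no estimate of the covariance kernel, and it is consistent even if the pointwise test has power on only a small part of $\Lambda$.

Hill's Theorem 2.1.a states that this rule has asymptotic level $\alpha$. Example 1.2 below shows that it does not. The proof of his Lemma A.1 applies the moment bound $E[\mathcal P^i]\le\alpha$ to every term of an exponential series, and that bound fails at $i=0$.

Both attractions survive if the pointwise level $\alpha$, the critical value $c$ and the target size $\beta$ are allowed to differ:

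$$\textbf{PVOT Test:}\qquad\text{reject }H_0\text{ if }\mathcal P_n^*(\alpha)\ge c.$$

We want $c$ small, so that the test is consistent against many alternatives. How small can $c$ be relative to $\alpha$, if the size must be at most $\beta$ for every Gaussian kernel?

Markov's inequality bounds the size by $\alpha/c$. This is the bound of Rüger (1978). It also underlies the generalized Bonferroni procedure of Lehmann and Romano (2005) and the voting rules of Gasparin and Ramdas (2024). Under arbitrary dependence it is sharp.

We show that Gaussian dependence improves it in two ways. First, at conventional sizes and small $\alpha$, the worst case is a process made of about $1/c$ independent blocks, and the size is $1-e^{-\alpha/c}+o(1)$. Second, the limiting size stays bounded away from one as $\alpha/c\uparrow1$, where Markov's inequality becomes empty.

The closest earlier result is the inequality of Šidák (1967), which makes independence least favorable for *at least one* rejection among two-sided Gaussian tests. Its acceptance region is convex, whereas ours is generally not. Guo and Romano (2007) treat *at least $k$* rejections under independence, and Ristl et al. (2016) treat two rejections among three one-sided tests with any correlation. For the related Simes test, Lyu and Wang (2026) and Zhang (2026) obtain small-level bounds that are uniform over all correlation matrices of a fixed dimension. Wei (2026) gives a dimension-free maximal inequality of Markov type. Classical Poisson and mixed Poisson limits for Gaussian extremes restrict the decay of correlations (Berman 1964; Mittal and Ylvisaker 1975). Our two bounds are counterparts, for dependent Gaussian exceedances, of the inequalities of Samuels (1966) and Feige (2006) for independent sums.

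Section 2 states the main results. Section 3 describes the limit laws behind them, and Section 4 lists what remains open.

### 1.1 Examples

**Example 1.1 (Functional Form and GARCH Effects).** Under strong identification, Hill's test of functional form has limit $\mathcal Z(\lambda)^2$, where $\mathcal Z$ is Gaussian with unit variance and a kernel that depends on the law of the data. Its p-values are two-sided. His test of GARCH effects has limit $(\max\{0,\mathcal Z(\lambda)\})^2$ after standardization. At levels below $1/2$ its p-values are one-sided.

**Example 1.2 (Independent Blocks).** Let $\Lambda=[0,1]$ and $k=\lceil1/c\rceil-1$, and choose $k$ disjoint closed intervals, each longer than $c$. Let $\theta(\lambda)$ be a smooth curve on the unit sphere of $\mathbb R^k$ that equals the $j$th coordinate vector on the $j$th interval. For the mean $\bar z_n$ of $n$ iid $N(0,I_k)$ observations, put $\mathcal T_n(\lambda)=n(\theta(\lambda)'\bar z_n)^2$.

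This is exactly a $\chi^2(1)$ process with smooth paths, so it satisfies Hill's Assumption 1. One rejecting block pushes the PVOT above $c$. Hence

$$P(\mathcal P_n^*(\alpha)>c)\ge1-(1-\alpha)^{\lceil1/c\rceil-1}.\tag{1}$$

The same holds for one-sided p-values. At $c=\alpha=0.05$ the right side exceeds $0.62$.

## 2 Asymptotic Theory

Write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and upper tail. Let $\mathcal G$ be the class of all jointly measurable, centered, unit variance Gaussian processes on $\Lambda$. For $\mathcal Z\in\mathcal G$ put

$$\mathcal P(\alpha)\equiv\int_\Lambda I(p(\lambda)<\alpha)\,d\lambda,\qquad \operatorname{Size}(\alpha,c)\equiv\sup_{\mathcal Z\in\mathcal G}P(\mathcal P(\alpha)\ge c).$$

Here $p(\lambda)$ is either $\bar\Phi(\mathcal Z(\lambda))$ or $2\bar\Phi(|\mathcal Z(\lambda)|)$, and every result holds for both choices. We take $\Lambda=[0,1]$ for the lower bounds. The upper bounds hold for any $\Lambda$.

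**Theorem 2.1.** *Let $\alpha\to0$ and $\alpha/c\to r\in(0,1)$.*

*a. If $r\le0.15$ then $\operatorname{Size}(\alpha,c)\to1-e^{-r}$.*

*b. In general $\liminf\operatorname{Size}(\alpha,c)\ge1-e^{-r}$, while*

$$\limsup\operatorname{Size}(\alpha,c)<r\qquad\text{and}\qquad\limsup\operatorname{Size}(\alpha,c)\le 67/70.$$

**Remark 1.** The supremum is taken before the limit. The kernel may change with $\alpha$, have any rank, and contain negative or nearly perfect correlations. Requiring smooth paths would not change the limit in (*a*), by Example 1.2.

**Remark 2.** Step processes belong to $\mathcal G$. Consider $N$ jointly Gaussian tests of level $\alpha\to0$, with $N\alpha/k\to r\le0.15$. Uniformly over correlation matrices, at least $k$ of them reject with probability at most $1-e^{-r}+o(1)$. For $k=1$ and two-sided tests, this is the limiting form of Šidák's inequality.

To return to test statistics we use the following condition. Hill derives it from weak convergence of the statistic, in a part of his proof that the error does not affect.

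**Assumption 1 (Gaussian limit).** *Under $H_0$ there is $\mathcal Z\in\mathcal G$ such that $\mathcal P_n^*(\alpha)\overset d\to\mathcal P(\alpha)$ for each $\alpha\in(0,1/2)$.*

**Theorem 2.2.** *Let $0<\beta\le0.13$ and $\kappa_\beta\equiv-1/\log(1-\beta)$.*

*a. The smallest kernel-free critical value $c_\beta(\alpha)\equiv\inf\{c:\operatorname{Size}(\alpha,c)\le\beta\}$ satisfies $c_\beta(\alpha)/\alpha\to\kappa_\beta$ as $\alpha\to0$.*

*b. Let $\kappa>\kappa_\beta$. There is $\alpha_0>0$, depending only on $(\beta,\kappa)$, such that Assumption 1 implies $\limsup_nP(\mathcal P_n^*(\alpha)\ge\kappa\alpha)\le\beta$ for all $\alpha\le\alpha_0$. This test is consistent whenever $P(p_n(\lambda)<\alpha)\to1$ on a set of measure greater than $\kappa\alpha$.*

**Remark 3.** At sizes $0.01$, $0.05$ and $0.10$ the multipliers $\kappa_\beta$ are $99.50$, $19.50$ and $9.49$. Rüger's are $100$, $20$ and $10$. The numerical gain is modest, as it is when Šidák's correction replaces Bonferroni's, and it is all that Gaussian dependence can provide.

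## 3 Limit Laws at Small Levels

Theorem 2.1 follows from a property of all limit laws of weighted Gaussian exceedance counts.

**Assumption 2 (array).** *Along a sequence $u\to\infty$, $X$ is standard normal on $\mathbb R^d$ and $\nu$ is a finitely supported measure on the unit sphere, with total mass $\|\nu\|$. Both $d$ and $\nu$ may depend on $u$, and $\|\nu\|\bar\Phi(u)\to r\in(0,\infty)$.*

Put $f(x)\equiv\nu\{\theta:\theta'x>u\}$. The variable $f(X)$ plays the role of $\mathcal P(\alpha)/c$. Define

$$\psi(y)\equiv\begin{cases}1-e^{-y},&0\le y\le1/2,\\ 1-2e^{-1/2}(1-y),&1/2\le y\le1,\\ 1,&y\ge1.\end{cases}$$

**Theorem 3.1.** *Let Assumption 2 hold. Every subsequence has a further subsequence on which $f(X)\overset d\to F$, where $F$ is defined jointly with a random variable $m\ge0$ as follows.*

*a. $E[m]\le r$, and $m$ has the law of $q(\zeta)$ for a standard normal $\zeta$ and a nondecreasing log-convex function $q$, possibly identically zero.*

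*b. $P(F\ge1\mid m)\le\psi(m)$ a.s.*

*c. $P(F<1\mid m)\ge3/35$ a.s. on $\{m<1\}$.*

**Remark 4.** The variable $m$ acts as a random intensity. To prove (*b*) and (*c*), we pick one exceedance and let its coordinate relax under the Ornstein–Uhlenbeck flow. Asymptotically this removes the exceedances positively correlated with it and creates no new ones. The result is an inequality resembling the formula of Mecke (1967), with removal of a point replaced by removal of a neighborhood in a graph. We never need that graph to split into independent clusters.

**Remark 5.** Recovering a random intensity from a stationary particle system goes back to Liggett (1978). The absence of negative correlations between exceedances parallels the positivity principle of Talagrand (2003). Our test functions follow the Stein–Chen method (Chen 1975). The use of Ehrhard's inequality for convex and log-convex functions follows Kwapień (1994) and Gozlan et al. (2017).

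## 4 Conclusion

The PVOT can be used without knowing the kernel, but its critical value must be a large multiple of the pointwise level. At conventional sizes and small levels, that multiple is $-1/\log(1-\beta)$.

Several questions remain. The cutoff $0.15$ and the constant $67/70$ come from the proof, and we conjecture that the limit is $1-e^{-r}$ for all $r\le1$. Theorem 2.1.b covers $c=(1+\varepsilon)\alpha$ for every $\varepsilon>0$, but not $c=\alpha$ itself. We give no rate of convergence, and we do not treat $\chi^2$ limits with several degrees of freedom.

## A Appendix: Proofs

**Proof of Theorem 2.1.** The lower bounds follow from (1).

For the upper bounds, choose a sequence of processes attaining $\limsup\operatorname{Size}(\alpha,c)$, and let $c'=(1-\alpha)c$. Draw $\lambda_1,\lambda_2,\dots$ uniformly and independently of $\mathcal Z$. The fraction of $i\le N$ with $p(\lambda_i)<\alpha$ converges a.s. to $\mathcal P(\alpha)$. Hence there are fixed points $\lambda_1,\dots,\lambda_N$ at which this fraction is at least $c'$ with probability at least $P(\mathcal P(\alpha)\ge c)-\alpha$.

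Write $\mathcal Z(\lambda_i)=\theta_i'X$. In the one-sided case, give each $\theta_i$ mass $1/(Nc')$ and set $\bar\Phi(u)=\alpha$. In the two-sided case, give that mass to each of $\pm\theta_i$ and set $\bar\Phi(u)=\alpha/2$. Assumption 2 holds, so Theorem 3.1 and the portmanteau theorem give

$$\limsup\operatorname{Size}(\alpha,c)\le P(F\ge1)\le E[\psi(m)].$$

Claim (*a*) now follows from Lemma A.1, below.

For (*b*), note that $\psi(y)\le y$, with equality only at $0$ and $1$. Thus $E[\psi(m)]=r$ would force $m$ to be Bernoulli with mean $r\in(0,1)$. This is impossible because $q$ is continuous. Finally, $q(0)\le E[m]\le r$ by Jensen's inequality, so $P(m<1)\ge1/2$. Theorem 3.1.c then gives $P(F<1)\ge3/70$. $\mathcal{QED}$.

**Lemma A.1.** *If $m$ is as in Theorem 3.1.a and $r\le0.15$, then $E[\psi(m)]\le1-e^{-r}$.*

**Proof.** The claim is immediate for constant $q$. Otherwise $q$ is positive and unbounded, and there are $0<z_0<z_1$ with $q(z_0)=1/2$ and $q(z_1)=1$. Let $q_0(z)=\frac12e^{s(z-z_0)}$ agree with $q$ at these two points. By log-convexity, $q\le q_0$ between them and $q\ge q_0$ elsewhere.

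Writing $w=\log(2y)$, we conclude that $P(m>y)\le\bar\Phi(z_0+w/s)$ for $y\in(1/2,1)$. The reverse inequality holds for $y<1/2$ and for $y>1$.

Since $q_0(0)\le q(0)\le0.15$, we have $sz_0\ge\log(10/3)>1.2$. Therefore

$$p\equiv\frac{\phi(z_0)}{s\bar\Phi(z_0)}\ge\frac{z_0}{s}\ge\frac{1.2}{s^2}.$$

Because $-1\le(\log\bar\Phi)''\le0$, it follows that

$$e^{-p(w+w^2/2.4)}\le\frac{\bar\Phi(z_0+w/s)}{\bar\Phi(z_0)}\le e^{-pw}.$$

Let $H(y)=1-e^{-r}+e^{-r}(y-r)-\psi(y)$. It suffices to show $E[H(m)]\ge0$. As $H\ge0$ on $[0,r]$ and $H(r)=0$,

$$E[H(m)]\ge\int_r^\infty H'(y)P(m>y)\,dy.$$

In this range $H'\ge0$ outside $(1/2,1)$. We keep three intervals.

- On $(0.15,0.5)$, $H'(y)\ge e^{-0.15}-e^{-y}\ge0.726(y-0.15)$ by concavity. This linear weight has mass above $0.044$. Once normalized, it gives $w$ a mean below $-0.292$ and $w^2$ a mean below $0.144$.
- On $(0.5,1)$, $H'\ge-0.353$.
- On $(1,1.5)$, $H'\ge0.86$. The averages of $w$ and $w^2$ there are below $0.910$ and $0.841$.

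Jensen's inequality on the first and third intervals yields

$$\frac{E[H(m)]}{\bar\Phi(z_0)}\ge0.044e^{0.23p}+0.43e^{-1.27p}-0.353\int_{1/2}^1(2y)^{-p}dy.$$

The integral equals $1/2$ at $p=0$ and $3/16$ at $p=3$. For $p\ge3$, the first term exceeds $0.087$ and the subtracted term is below $0.067$. For $p\le3$, Hölder's inequality bounds the subtracted term by $0.177e^{-0.32p}$. The arithmetic–geometric mean inequality with weights $19/30$ and $11/30$ gives

$$0.044e^{0.55p}+0.43e^{-0.95p}\ge0.19>0.177.\qquad\mathcal{QED}.$$

**Proof of Theorem 2.2.** We have $1/\kappa_\beta<0.15$. Claim (*a*) follows from Theorem 2.1.a and monotonicity of $\operatorname{Size}(\alpha,c)$ in $c$. The size bound in (*b*) follows from Theorem 2.1.a and the portmanteau theorem. If $P(p_n(\lambda)<\alpha)\to1$ on a set, then the expected measure of its non-rejecting part tends to zero by dominated convergence. This gives consistency. $\mathcal{QED}$.

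**Proof of Theorem 3.1.** Define heights $h_\theta(x)=u(\theta'x-u)$, and drop the argument when it is $X$. The density of $h_\theta$ is $u^{-1}\phi(u)e^{-h-h^2/(2u^2)}$. So, with $r_u=\|\nu\|\phi(u)/u\to r$,

$$E\int g(h_\theta)\,d\nu\le r_u\int g(h)e^{-h}dh\qquad\text{for all measurable }g\ge0.\tag{A.1}$$

For $t\in\mathbb N$, let $\varrho=e^{-t/(2u^2)}$ and $\sigma=\sqrt{1-\varrho^2}$. Let $P_t\Gamma(x)=E[\Gamma(\varrho x+\sigma\xi)]$, with $\xi$ standard normal on $\mathbb R^d$, be the Ornstein–Uhlenbeck semigroup. Put

$$M_t\equiv P_tf=\int G_t(h_\theta)\,d\nu,\qquad G_t(h)=\Phi\Big(\frac{\varrho h-u^2(1-\varrho)}{u\sigma}\Big).$$

For fixed $t$ and large $u$,

$$G_t(h)\le\Phi\big(h/(2\sqrt t)\big)\quad\text{for }h<0.\tag{A.2}$$

**Construction of $m$.** For $L\in\mathbb N$ let $M_t^L=P_t(f\wedge L)$. All these variables have mean at most $r_u$. Pass to a subsequence on which the countable family $(f,M_t,M_t^L)$ converges jointly in law to $(F,m_t,m_t^L)$. Then $E[F]\le r$.

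Apply the Cauchy–Schwarz and Markov inequalities conditionally on $X$, for each $\theta$:

$$0\le M_t-M_t^L\le P_t\big(fI(f>L)\big)\le(M_t/L)^{1/2}\int G_t(h_\theta)^{1/2}d\nu.$$

The last integral has bounded mean by (A.1) and (A.2). Hence $m_t^L\uparrow m_t$ as $L\to\infty$. Since $E[m_t^L]=E[F\wedge L]$, we obtain

$$E[m_t-m_t^L]=E[(F-L)_+]\quad\text{for every }t.$$

Next, $C(t)=\lim_uE[(f\wedge L)M_t^L]$ is nonnegative and nonincreasing, because $P_t$ is a semigroup of positive semidefinite self-adjoint contractions. Therefore

$$E[(m_t^L-m_s^L)^2]=C(2t)+C(2s)-2C(t+s)\to0\quad\text{as }s,t\to\infty.$$

Thus $m_t^L$ converges in $L^2$ to some $m^L$. The uniform truncation bound shows that $m_t\to m$ in $L^1$ for some $m$, and that $m^L\to m$ in $L^1$. In particular $(m_t)$ is uniformly integrable and $E[m]=E[F]\le r$.

**Claim (a).** Fix $j\in\mathbb N$ and put $N_t=P_t\big[\int(h_\theta)_+^j\,d\nu/j!\big]$. The function $N_t^{1/j}$ is convex in $x$, since it is an $L^j$ norm of nonnegative convex functions.

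Let $g(h)=h_+^j/j!-I(h>0)$ and $\tilde g(h)=g(h)e^{-h}$. By (A.1), (A.2) and dominated convergence,

$$\limsup_uE|N_t-M_t|\le r\int\big|E\,g(h-t/2+\sqrt t\zeta)\big|e^{-h}dh=r\int\big|E\,\tilde g(h+t/2+\sqrt t\zeta)\big|\,dh.$$

The right side tends to zero as $t\to\infty$, because $\tilde g$ is integrable with integral zero. So $m^{1/j}$ is a weak limit of convex functions of standard normal vectors.

By Ehrhard's (1983) inequality, a convex function of a standard normal vector has the law of a convex nondecreasing function of $\zeta$ (see Gozlan et al. 2017, Lemma 3.1 and Section 4). Let $q(z)$ be the $\Phi(z)$-quantile of $m$. Convergence of quantiles shows that $q^{1/j}$ is convex for every $j$. Letting $j\to\infty$ shows that $q$ is log-convex.

**Claim (b).** We may assume $P(F=1)=0$. Indeed, multiplying $\nu$ by $\kappa>1$ multiplies $F$ and $m$ by $\kappa$, and we can let $\kappa\downarrow1$ through values with $P(F=1/\kappa)=0$. The same reduction applies to (*c*).

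We use Lemmas A.2–A.4, below. Lemma A.2 with $\Psi=1$ and $a=0$ gives $E[F\mid m]\le m$. Write $\pi=P(F<1\mid m)$. Lemmas A.2 and A.3 give $\pi\ge e^{-a}$ on $\{m\le a\}$, for each rational $a\in(0,1/2]$. Hence $\pi\ge e^{-m}$ on $\{m\le1/2\}$.

On $\{1/2<m\le1\}$ take $a=1/2$. In the notation of Lemma A.3, $g(0)+b/2=2e^{-1/2}$, so the two lemmas give

$$e^{-1/2}-\pi\le(m-\tfrac12)\big\{2e^{-1/2}-\tfrac32b(1-m)+b\pi\big\}.$$

Rearranging,

$$\pi\{1+b(m-\tfrac12)\}\ge(1-m)\{2e^{-1/2}+\tfrac32b(m-\tfrac12)\}.$$

As $3/2>2e^{-1/2}$, we get $\pi\ge2e^{-1/2}(1-m)$.

**Claim (c).** Lemmas A.2 and A.4 give $\frac38(1-\pi)-4\pi\le0$ on $\{m\le a\}$, for each rational $a\in(0,1)$. Hence $\pi\ge3/35$ on $\{m<1\}$. $\mathcal{QED}$.

The three lemmas concern *weighted graphs*: finite sets $S$ with a measure $\nu$ and a symmetric reflexive relation $\sim$. Let $Y_\theta=\nu\{\eta\in S:\eta\sim\theta\}$ be the degree of $\theta$. Let $S^\theta$ be the subgraph induced on $\{\eta\in S:\eta\not\sim\theta\}$. Define

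$$|S|=\nu(S),\qquad V(S)=\int_S(1-Y_\theta)_+\,d\nu,\qquad Q(S)=\int_SY_\theta\,d\nu.$$

Call $\Psi(S)\ge0$ *regular* if it is a function of $(|S|,V,Q)$ that is uniformly continuous on bounded subsets of each of $\{|S|<1\}$ and $\{|S|\ge1\}$. For $a\ge0$ put

$$\mathcal A_a\Psi(S)=\int_S\Psi(S^\theta)\,d\nu-a\Psi(S).$$

**Lemma A.2.** *Let $(F,m)$ be as constructed above, with $P(F=1)=0$, and let $\Psi$ be regular. Suppose that $\mathcal A_a\Psi(S)\ge\chi(|S|)$ and $\Psi(S)\le\bar\Psi(|S|)$ for every weighted graph, where $\chi$ and $\bar\Psi$ grow at most linearly and are continuous except possibly at $1$. Then*

$$E[\chi(F)\mid m]\le(m-a)_+\,E[\bar\Psi(F)\mid m]\quad a.s.$$

**Proof.** Fix $K>1$ such that neither $K$ nor $K+1$ is an atom of $F$.

*Step 1: lowering one coordinate.* Fix $t$, and let $\zeta$ be independent of $X$. Obtain $X^\theta$ from $X$ by replacing the coordinate $\theta'X$ with $\varrho\,\theta'X+\sigma\zeta$. Then $X^\theta=X-T\theta/u$, and

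$$h_\eta(X^\theta)=h_\eta(X)-T\,\theta'\eta,\qquad T=(1-\varrho)(u^2+h_\theta)-u\sigma\zeta.\tag{A.3}$$

Define a finite measure on triples $(X,\theta,\zeta)$ by

$$\mathbb C(B)=E\Big[I(f(X)\le K)\int I(h_\theta>0)\,I_B\,d\nu\Big].$$

Note that $\mathbb C(X\in B)\le KP(X\in B)$. By (A.1) and (A.3), $T$ is tight under $\mathbb C$, and

$$\limsup_u\mathbb C(T\notin[t/4,t])\le rP\big(N(t/2,t)\notin[t/4,t]\big)\equiv\tau_t,$$

where $\tau_t\to0$ as $t\to\infty$.

The pair $(X,X^\theta)$ is exchangeable. So for every $\Gamma\ge0$,

$$\int\Gamma(X^\theta)\,d\mathbb C\le\int E[I(h_\theta(X^\theta)>0)\Gamma(X)]\,d\nu=E[M_t\Gamma(X)].$$

On $\{|T|\le y\}$ we have $M_t(X^\theta)\le\int G_t(h_\eta(X)+y)\,d\nu(\eta)$, and this bound has bounded mean. Hence $e_{u,J}\equiv\mathbb C(M_t(X^\theta)>J)$ satisfies $\lim_J\limsup_ue_{u,J}=0$. Applying the last display to $\Gamma I(M_t\le J)$ gives

$$\int\Gamma(X^\theta)\,d\mathbb C\le E[(M_t\wedge J)\Gamma(X)]+e_{u,J}\sup\Gamma.\tag{A.4}$$

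In particular, if $\limsup_uP(X\in B_u)\le\gamma$, then for every $t$

$$\limsup_u\mathbb C(X^\theta\in B_u)\le\omega(\gamma)\equiv\inf_L\Big\{L\gamma+\sup_sE[(m_s-L)_+]\Big\}.\tag{A.5}$$

Uniform integrability gives $\omega(\gamma)\to0$ as $\gamma\to0$.

*Step 2: no negative correlations.* We claim that for all $y,\delta,\gamma>0$,

$$\mathbb C\big(\nu\{\eta:h_\eta(X)>-y,\ \theta'\eta<-\delta\}>\gamma\big)\to0.\tag{A.6}$$

The left side does not depend on $t$. If its event occurs and $T\ge t/4$, then by (A.3) $X^\theta$ lies in

$$B_u=\big\{x:\nu\{\eta:h_\eta(x)>\delta t/4-y\}>\gamma\big\}.$$

By (A.1), Markov's inequality and (A.5), the upper limit in (A.6) is at most $\tau_t+\omega(re^{y-\delta t/4}/\gamma)$. Let $t\to\infty$.

*Step 3: the graph.* Fix $\varepsilon\in(0,1)$ and declare $\theta\sim\eta$ when $\theta'\eta>\varepsilon$. Let $S(x)$ be the set of support points with $h_\theta(x)>0$, and write $S=S(X)$. We compare $S(X^\theta)$ with $S^\theta$.

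Suppose $T\in[t/4,t]$, and let $0<\delta<\varepsilon$. By (A.3), each $\eta$ in their symmetric difference satisfies one of:

1. $\theta'\eta>\varepsilon$ and $h_\eta>\varepsilon t/4$;
2. $\delta<\theta'\eta\le\varepsilon$ and $h_\eta>0$;
3. $|\theta'\eta|\le\delta$ and $|h_\eta|\le\delta t$;
4. $\theta'\eta<-\delta$ and $h_\eta>-t$.

By (A.1), the masses of classes 1 and 3 have $\mathbb C$-integrals at most $Kr_ue^{-\varepsilon t/4}$ and $2Kr_u\sinh(\delta t)$. Class 4 is negligible by (A.6). For class 2 the integral is $\Pi_u((\delta,\varepsilon])$, where

$$\Pi_u(B)=E\big[I(f\le K)\,(\nu\otimes\nu)\{(\theta,\eta)\in S^2:\theta'\eta\in B\}\big].$$

These measures on $[-1,1]$ have mass at most $K^2$, so they converge weakly to some $\Pi$ along a further subsequence. Then $\limsup_u\Pi_u((\delta,\varepsilon])\le\Pi((0,\varepsilon])$, which vanishes as $\varepsilon\to0$. Letting $\delta\to0$ for each fixed $t$, we obtain for every $\gamma>0$

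$$\lim_{\varepsilon\to0}\limsup_{t\to\infty}\limsup_u\ \mathbb C\big(\nu(S(X^\theta)\,\triangle\,S^\theta)>\gamma\big)=0.\tag{A.7}$$

If two subgraphs of mass at most $K+1$ differ by mass at most $\gamma$, then their values of $|\cdot|$, $V$ and $Q$ differ by at most $(2K+2)\gamma$. By (A.5), the event $|f(X^\theta)-1|\le\gamma$ has limiting $\mathbb C$-measure at most $\omega(P(|F-1|\le\gamma))$, which vanishes as $\gamma\to0$. Regularity and (A.7) therefore show that

$$\Psi(S(X^\theta))\,I(f(X^\theta)\le K+1)-\Psi(S^\theta)\to0\tag{A.8}$$

in $\mathbb C$-measure, in the order of limits in (A.7). Both terms are uniformly bounded.

*Step 4: conditioning on $m$.* Let $w\ge0$ be Lipschitz with compact support, and put $W=w(M_s^L)$. Differentiating the Gaussian kernel gives

$$\|\nabla M_s^L\|\le L(e^{s/u^2}-1)^{-1/2}\le Lu/\sqrt s.$$

Thus $|W(X^\theta)-W(X)|\le\operatorname{Lip}(w)L|T|/\sqrt s$.

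Let $o(1)$ denote a term that vanishes as $u\to\infty$, $J\to\infty$, $s\to\infty$, $t\to\infty$ and $\varepsilon\to0$, in that order. The hypothesis on $\mathcal A_a\Psi$, followed by (A.8) and (A.4), gives

$$\begin{aligned}E\big[W\{\chi(f)+a\Psi(S)\}I(f\le K)\big]&\le\int W(X)\Psi(S^\theta)\,d\mathbb C\\&\le E\big[(M_t\wedge J)W\Psi(S)I(f\le K+1)\big]+o(1).\end{aligned}$$

Since $0\le\Psi(S)\le\bar\Psi(f)$, it follows that

$$\begin{aligned}E[W\chi(f)I(f\le K)]\le{}&E\big[W\bar\Psi(f)\,((M_t\wedge J)-a)_+\,I(f\le K+1)\big]\\&+aE\big[W\bar\Psi(f)\,I(K<f\le K+1)\big]+o(1).\end{aligned}$$

Take the stated limits, then let $L\to\infty$ and $K\to\infty$. The second expectation on the right vanishes because $E[F]<\infty$. We obtain

$$E[w(m)\chi(F)]\le E[w(m)(m-a)_+\bar\Psi(F)]$$

for every such $w$, which is the claim. $\mathcal{QED}$.

**Lemma A.3.** *Let $0<a\le1/2$. Put $g(x)=\int_0^1v^xe^{-av}dv$, $\Delta=g(0)-g(1)$ and $b=\Delta/(1-a)$. Define*

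$$\Psi(S)=k(|S|)+bV(S),\qquad k(x)=\begin{cases}g(0)+abx,&x<1,\\ g(x),&x\ge1.\end{cases}$$

*Then $\Psi$ is regular, and*

$$\mathcal A_a\Psi(S)\ge e^{-a}-I(|S|<1),\qquad\Psi(S)\le g(0)+(1+a)b|S|-bI(|S|\ge1).$$

**Proof.** The function $g$ is decreasing and convex. It satisfies $ag(0)=1-e^{-a}$ and $xg(x-1)-ag(x)=e^{-a}$ for $x\ge1$. Regularity is clear. The upper bound on $\Psi$ follows from $V\le|S|$ and $\Delta+ab=b$.

Write $x=|S|$, $x_\theta=x-Y_\theta=|S^\theta|$ and $z_\theta=(1-Y_\theta)_+$. Degrees can only fall in a subgraph. By symmetry of $\sim$,

$$\int_SV(S^\theta)\,d\nu\ge\iint_{\eta\not\sim\theta}z_\eta\,d\nu\,d\nu=\int_Sz_\eta x_\eta\,d\nu.$$

Hence

$$\mathcal A_a\Psi(S)\ge\int_S\{k(x_\theta)+bz_\theta(x_\theta-a)\}\,d\nu-ak(x).\tag{A.9}$$

Suppose $x<1$. The integrand is at least $g(0)-ab$, so the right side of (A.9) is at least

$$x\{g(0)-a(1+a)b\}-(1-e^{-a}).$$

Now $g(1)\ge1/2-a/3\ge1/3\ge g(0)/3$. Therefore $a(1+a)b\le\frac32\Delta\le g(0)$, and the claim follows.

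Suppose $x\ge1$. It suffices to show that the integrand in (A.9) is at least $g(x-1)$.

- If $x_\theta<1$, then $z_\theta\le x_\theta$ shows that the integrand is at least $g(0)\ge g(x-1)$.
- If $x_\theta\ge1$ and $z_\theta=0$, then $x_\theta\le x-1$, and monotonicity of $g$ applies.
- If $x_\theta\ge1$ and $z_\theta>0$, then $x_\theta=x-1+z_\theta$. By convexity, the slope of $g$ across $[x-1,x_\theta]$ is at least its slope $-\Delta$ across $[0,1]$. So $g(x_\theta)\ge g(x-1)-\Delta z_\theta$, while $bz_\theta(x_\theta-a)\ge\Delta z_\theta$. $\mathcal{QED}$.

**Lemma A.4.** *Let $0<a<1$ and $D(S)=\big||S|-1\big|+(1-a)+\sqrt{Q(S)}$. Put $\Psi=1/D$ when $|S|\ge1$, and $\Psi=4/D$ when $|S|<1$. Then $\Psi$ is regular and bounded, and*

$$\mathcal A_a\Psi(S)\ge\tfrac38I(|S|\ge1)-4I(|S|<1).$$

**Proof.** Regularity and boundedness follow from $D\ge1-a$. Write $x=|S|$, $D=D(S)$ and $Q=Q(S)$. Since $Q(S^\theta)\le Q$, we always have $D(S^\theta)\le D+Y_\theta$. If $|S^\theta|\ge1$, then $D(S^\theta)\le D-Y_\theta$.

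If $x<1$, the inequality $1/(D+Y)\ge1/D-Y/D^2$ gives

$$\mathcal A_a\Psi(S)\ge-4\{(1-x)/D+Q/D^2\}\ge-4.$$

Now let $x\ge1$. Put $v=\sqrt Q/D\le1$, $y_\theta=Y_\theta/D$ and $\tilde\nu=\nu/D$. Then

$$\mathcal A_a\Psi(S)=1-v+\int_S\{D\Psi(S^\theta)-1\}\,d\tilde\nu.$$

If $y_\theta\le1$, the integrand is at least $y_\theta$, by $1/(1-y)\ge1+y$ or $4/(1+y)\ge1+y$ as appropriate. If $y_\theta>1$, then $|S^\theta|<1$ and the integrand is at least $4/(1+y_\theta)-1\ge(3-y_\theta)/4$.

Let $E_0$ and $E_1$ be the $\tilde\nu$-integrals of $y_\theta$ over $\{y_\theta\le1\}$ and $\{y_\theta>1\}$. Let $\delta=\tilde\nu\{y_\theta>1\}$. Then $E_0+E_1=v^2$ and $\delta\le1$. Sorting the edges that leave $\{y_\theta>1\}$ by their other endpoint gives $E_1\le E_0+\delta^2\le E_0+\delta$. Consequently

$$\mathcal A_a\Psi(S)\ge1-v+E_0+\tfrac34\delta-\tfrac14E_1\ge1-v+\tfrac38v^2\ge\tfrac38.\qquad\mathcal{QED}.$$

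## References

Berman, S. M. (1964): "Limit theorems for the maximum term in stationary sequences," *Ann. Math. Statist.*, 35, 502–516.

Chen, L. H. Y. (1975): "Poisson approximation for dependent trials," *Ann. Probab.*, 3, 534–545.

Ehrhard, A. (1983): "Symétrisation dans l'espace de Gauss," *Math. Scand.*, 53, 281–301.

Feige, U. (2006): "On sums of independent random variables with unbounded variance and estimating the average degree in a graph," *SIAM J. Comput.*, 35, 964–984.

Gasparin, M., and A. Ramdas (2024): "Merging uncertainty sets via majority vote," arXiv:2401.09379.

Gozlan, N., M. Madiman, C. Roberto, and P.-M. Samson (2017): "Deviation inequalities for convex functions motivated by the Talagrand conjecture," arXiv:1706.08688.

Guo, W., and J. P. Romano (2007): "A generalized Šidák–Holm procedure and control of generalized error rates under independence," *Stat. Appl. Genet. Mol. Biol.*, 6, Article 3.

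Hill, J. B. (2015): "A smoothed p-value test when there is a nuisance parameter under the alternative," arXiv preprint. Numbering follows the revised version.

Kwapień, S. (1994): "A remark on the median and the expectation of convex functions of Gaussian vectors," in *Probability in Banach Spaces 9*, Birkhäuser, 271–272.

Lehmann, E. L., and J. P. Romano (2005): "Generalizations of the familywise error rate," *Ann. Statist.*, 33, 1138–1154.

Liggett, T. M. (1978): "Random invariant measures for Markov chains, and independent particle systems," *Z. Wahrsch. Verw. Gebiete*, 45, 297–313.

Lyu, C., and R. Wang (2026): "On the false discovery rate of one-sided p-values under Gaussian dependence," arXiv:2611.19589.

Mecke, J. (1967): "Stationäre zufällige Maße auf lokalkompakten Abelschen Gruppen," *Z. Wahrsch. Verw. Gebiete*, 9, 36–58.

Mittal, Y., and D. Ylvisaker (1975): "Limit distributions for the maxima of stationary Gaussian processes," *Stochastic Process. Appl.*, 3, 1–18.

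Ristl, R., F. Frommlet, A. Koch, and M. Posch (2016): "Fallback tests for co-primary endpoints," *Stat. Med.*, 35, 2669–2686.

Rüger, B. (1978): "Das maximale Signifikanzniveau des Tests: Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen," *Metrika*, 25, 171–178.

Samuels, S. M. (1966): "On a Chebyshev-type inequality for sums of independent random variables," *Ann. Math. Statist.*, 37, 248–259.

Šidák, Z. (1967): "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 62, 626–633.

Talagrand, M. (2003): *Spin Glasses: A Challenge for Mathematicians*, Springer.

Wei, Z. (2026): "Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence," arXiv:2611.40273.

Zhang, X. (2026): "Exact Simes inequalities for two-sided Gaussian tests," arXiv:2611.02513.
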